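\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\wt}[1]{\underline{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\proofof}[1]{\textit{Proof of #1}.}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Genericity Assumption}

\title{A short proof of generic global convergence of adaptive compression for linearized Hartree-Fock-like equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The adaptive compression method computes the lowest eigenspace of a Hermitian matrix $A+B$, with $B$ negative definite, by repeatedly replacing $B$ with a matrix of low rank. Lin and Lindsey proved that for almost every such pair $(A,B)$ the method converges to the correct subspace from almost every initial guess. We give a short, self-contained proof of this theorem in both the real and the complex case. It rests on an exact identity between consecutive iterates, in which $A$ interacts only with the later one. The proof needs no derivatives of spectral projectors, no stable manifold theorem, no transversality theory and no analytic continuation. For every pair with a spectral gap, the same identity also gives the local convergence rates of Lin and Lindsey.
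\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}\label{sec:intro}

Most of the cost of a Hartree-Fock or hybrid density functional calculation typically comes from applying the exchange operator. Once the equations are linearized and discretized, the task is to solve
\begin{equation}\label{eqn:lineig}
(A+B)v_i=\lambda_i v_i,\qquad i=1,\ldots,n,
\end{equation}
where $A$ and $B$ are Hermitian $N\times N$ matrices, $1\le n<N$, and the exchange matrix $B\prec0$ is expensive to apply. We write $\lambda_1\le\cdots\le\lambda_N$ for the eigenvalues of $H:=A+B$ and $v_1,\ldots,v_N$ for orthonormal eigenvectors. When $\lambda_g:=\lambda_{n+1}-\lambda_n$ is positive, the object sought is the orthogonal projector $P$ onto $\mathrm{span}\{v_1,\ldots,v_n\}$.

The adaptively compressed exchange method of Lin~\cite{Lin2016} associates with an $N\times n$ matrix $V$ of full column rank the compression
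\begin{equation}\label{eqn:compression}
\wt{B}[V]=BV(V^*BV)^{-1}V^*B.
\end{equation}
From $V^{(k)}$ it obtains the orthonormal columns of $V^{(k+1)}$ by finding the $n$ lowest eigenpairs, in nondecreasing order, of
\begin{equation}\label{eqn:iteration}
\big(A+\wt{B}[V^{(k)}]\big)v_i^{(k+1)}=\lambda_i^{(k+1)}v_i^{(k+1)}.
\end{equation}
The matrix~\eqref{eqn:compression} depends only on the orthogonal projector $Q$ onto $\mathrm{span}\,V$, so we also denote it by $\wt{B}[Q]$. We call the sequence $P^{(k)}=V^{(k)}(V^{(k)})^*$ an \emph{orbit}. If~\eqref{eqn:iteration} has repeated eigenvalues, every choice of eigenvectors is allowed.

Throughout, the field $\FF$ is either $\mathbb{R}$ or $\mathbb{C}$. Let $\mathbf{H}_N$ be the space of Hermitian matrices over $\FF$ with Lebesgue measure. Let $\mc{D}$ be the compact manifold of rank-$n$ orthogonal projectors on $\FF^N$, with its unique unitarily (for $\FF=\mathbb{R}$, orthogonally) invariant probability measure. The null sets of $\mc{D}$ are those that are Lebesgue null in charts.

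The following theorems are due to Lin and Lindsey~\cite{LinLindsey}. Our contribution is a simpler proof of them, above all of the main one, Theorem~\ref{thm:global}.

\begin{theorem}[Optimality]\label{thm:optimal}
Let $B\prec0$ and let $V\in\FF^{N\times n}$ have rank $n$. Exactly one Hermitian matrix $B'$ of rank $n$ satisfies $B'V=BV$, namely $B'=\wt{B}[V]$. It obeys $B\preceq\wt{B}[V]\preceq0$.
\end{theorem}

\begin{theorem}[Local convergence]\label{thm:local}
Let $A,B\in\mathbf{H}_N$ with $B\prec0$ and $\lambda_g>0$. There are a neighborhood $\mc{U}$ of $P$ and constants $C,\gamma>0$ such that every orbit starting in $\mc{U}$ satisfies, for all $k\ge0$,
\[
\norm{P-P^{(k)}}_2\le C\gamma^k\norm{P-P^{(0)}}_2,
\qquad \gamma\le\frac{\norm{B}_2}{\norm{B}_2+\lambda_g}.
\]
The first $k$ steps use $nk$ products of $B$ with a vector.
\end{theorem}

\begin{theorem}[Global convergence]\label{thm:global}
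For almost every $(A,B)\in\mathbf{H}_N\times\mathbf{H}_N$ with $B\prec0$, there is a null set in $\mc{D}$ such that every orbit starting outside it converges to $P$. The same holds for each fixed $B\prec0$ and almost every $A$.
\end{theorem}

\begin{remark}
As in~\cite{LinLindsey}, an arbitrary Hermitian $B$ is handled by compressing $B-tI$ with $t>\lambda_{\max}(B)$. This shift does not change $P$.
\end{remark}

\subsection{Nearly degenerate eigenvalue problems}

If only $m\le n$ eigenvectors are wanted, the rate improves. Let $P_m$ be the orthogonal projector onto the span of $v_1,\ldots,v_m$. For $k\ge1$, define $P_m^{(k)}$ in the same way from $v_1^{(k)},\ldots,v_m^{(k)}$.

\begin{theorem}[Convergence of sub-projectors]\label{thm:sub}
In the setting of Theorem~\ref{thm:local}, let $1\le m\le n$ and $\lambda_m<\lambda_{m+1}$. Every orbit converging to $P$ satisfies, for all $k\ge1$,
\[
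\norm{P_m-P_m^{(k)}}_2\le C\gamma_m^k\norm{P-P^{(0)}}_2,
\qquad \gamma_m\le\frac{\norm{B}_2}{\norm{B}_2+\lambda_{n+1}-\lambda_m}.
\]
The constant $C$ depends on the orbit only through the first time it lies in $\mc{U}$.
\end{theorem}

\subsection{Related work}

The only earlier proof of Theorem~\ref{thm:global} known to us is that of~\cite{LinLindsey}, and we keep its plan. Every orbit converges to a fixed point; each wrong fixed point attracts only a null set locally; and preimages of null sets are null. Each of the three parts becomes shorter.

For the first part, \cite{LinLindsey} uses eigenvalue monotonicity and a perturbation estimate for almost invariant subspaces. We use one trace inequality and compactness.

For the second part, \cite{LinLindsey} shows that generically the compressed problem has a gap at every fixed point. It then differentiates a spectral projector and a pseudoinverse, locates the spectrum of the resulting Jacobian, and applies the stable manifold theorem. We check directly that one quadratic form is monotone along the difference of two orbits. No gap at the fixed point is needed, and the iteration need not be continuous there.

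The third part is the ``egg on barn lemma'' of~\cite[Appendix~D]{LinLindsey}. Its proof there stratifies the set of matrices with a repeated eigenvalue and uses transversality twice to find a connected set of full measure. It then shows that the iteration is real-analytic on that set, and spreads nonsingularity of the Jacobian from $P$ by analytic continuation. We observe instead that nonsingularity of a step is decided by its two endpoints and by $B$, without reference to $A$. It is therefore enough to evaluate one polynomial at one point and to apply Fubini's theorem.

Several of our tools are borrowed. The matrix in Lemma~\ref{lem:error} is the shorted operator~\cite{Anderson} of $-B$, and graph coordinates for invariant subspaces are classical~\cite{Stewart}. Lemma~\ref{lem:descent} is a variant of a trace estimate in~\cite{LinLindsey} and of the descent estimates for level shifting~\cite{CancesLeBris,Levitt}. Indefinite quadratic forms are a standard device in hyperbolic dynamics~\cite{Lewowicz}. Pulling back a null local stable set is the usual route to saddle avoidance~\cite{LeeEtAl}, and Lemma~\ref{lem:preimage} is an implicit form of the easy half of a theorem of Ponomarev~\cite{Ponomarev}. Mu\c{s}at and Boumal~\cite{MusatBoumal} apply Fubini's theorem in the step size to show that gradient descent generically pulls null sets back to null sets. In our argument $A$ takes the place of the step size. Their general avoidance theorem assumes this pullback property and smoothness near fixed points, so it does not by itself give Theorem~\ref{thm:global}. We invoke none of these results in the proofs.

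\subsection{Outline of the paper}

Section~\ref{sec:optimal} computes the compression error and proves Theorem~\ref{thm:optimal}. Section~\ref{sec:step} gives the inequality and the identity satisfied by one step. Theorems~\ref{thm:local} and~\ref{thm:sub} are proved in Section~\ref{sec:local}. Theorem~\ref{thm:global} is proved in Section~\ref{sec:global}, which does not depend on Section~\ref{sec:local}.

\section{Optimality of the adaptive compression}\label{sec:optimal}

From now on $B\prec0$. Put $\beta:=\lambda_{\min}(-B)>0$ and
\[
G[Q]:=\wt{B}[Q]-B,\qquad\text{so that}\qquad A+\wt{B}[Q]=H+G[Q].
\]

\begin{lemma}[Compression error]\label{lem:error}
If $Q\in\mc{D}$ and the columns of $U$ are a basis of $\ker Q$, then
\begin{equation}\label{eqn:error}
G[Q]=U(-U^*B^{-1}U)^{-1}U^*.
\end{equation}
In particular, $G[Q]Q=0$ and $\beta(I-Q)\preceq G[Q]\preceq\norm{B}_2(I-Q)$.
\end{lemma}

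\begin{proof}
Let the columns of $V$ be a basis of $\mathrm{Im}(Q)$. If $Va=B^{-1}Ub$, then $V^*BVa=V^*Ub=0$, so $a=0$ and $b=0$. Hence the columns of $V$ and $B^{-1}U$ together are a basis of $\FF^N$. By~\eqref{eqn:compression},
\begin{equation}\label{eqn:onbasis}
\wt{B}[Q]\,V=BV,\qquad \wt{B}[Q]\,B^{-1}U=0.
\end{equation}
Thus both sides of~\eqref{eqn:error} send $V$ to $0$ and $B^{-1}U$ to $-U$, and they are equal. For the bounds, take $U$ with orthonormal columns and use $\norm{B}_2^{-1}\preceq-B^{-1}\preceq\beta^{-1}$.
\end{proof}

\proofof{Theorem~\ref{thm:optimal}}
By~\eqref{eqn:compression}, $\wt{B}[V]$ is negative semidefinite of rank $n$ and sends $V$ to $BV$. Lemma~\ref{lem:error} gives $\wt{B}[V]\succeq B$. Any Hermitian $B'$ of rank $n$ with $B'V=BV$ has range $\mathrm{span}\,BV$. It therefore annihilates the columns of $B^{-1}U$, which are orthogonal to that range. By~\eqref{eqn:onbasis}, $B'$ agrees with $\wt{B}[V]$ on a basis. $\square$

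\section{One step of the iteration}\label{sec:step}

Write $Q\leadsto R$, and call the pair $(Q,R)$ a \emph{step}, if~\eqref{eqn:iteration} can produce $P^{(k+1)}=R$ from $P^{(k)}=Q$. Call $Q$ a \emph{fixed point} if $Q\leadsto Q$.

\subsection{Energy monotonicity}

Ky Fan's principle~\cite{Fan} says that for $K\in\mathbf{H}_N$, the minimizers of $\Tr(KR)$ over $R\in\mc{D}$ are exactly the projectors onto spans of orthonormal eigenvectors for the $n$ lowest eigenvalues of $K$. (In an eigenbasis of $K$, the diagonal entries of $R$ lie in $[0,1]$ and sum to $n$.) Hence
\begin{equation}\label{eqn:variational}
Q\leadsto R\quad\Longleftrightarrow\quad
\Tr\big((H+G[Q])R\big)\le\Tr\big((H+G[Q])R'\big)\ \text{ for all }R'\in\mc{D}.
\end{equation}
Since $G[Q]$ is continuous in $(B,Q)$, being a step is a \emph{closed} condition on $(A,B,Q,R)$, within the set where $B\prec0$.

\begin{lemma}[Energy monotonicity]\label{lem:descent}
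If $Q\leadsto R$, then
\[
\Tr(HR)+\tfrac{\beta}{2}\norm{R-Q}_F^2\le\Tr(HQ).
\]
\end{lemma}

\begin{proof}
Take $R'=Q$ in~\eqref{eqn:variational}. By Lemma~\ref{lem:error}, $G[Q]Q=0$ and $\Tr(G[Q]R)\ge\beta\Tr((I-Q)R)=\frac{\beta}{2}\norm{R-Q}_F^2$.
\end{proof}

\subsection{The step identity}

Fix any orthonormal basis of $\FF^N$. For $X\in\FF^{(N-n)\times n}$, put
\[
V_X=\begin{pmatrix}I\\X\end{pmatrix},\qquad
U_X=\begin{pmatrix}-X^*\\I\end{pmatrix},
\]
and let $Q_X$ be the orthogonal projector onto $\mathrm{span}\,V_X$. Its kernel is $\mathrm{span}\,U_X$. The map $X\mapsto Q_X$ is the usual \emph{graph chart} of $\mc{D}$, whose image is open and has full measure. Define the smooth functions
\[
S(X):=(-U_X^*B^{-1}U_X)^{-1},\qquad M(X,Y):=(I+YX^*)\,S(X).
\]
Neither involves $A$. Write $S:=S(0)=M(0,0)$. By Lemma~\ref{lem:error}, $G[Q_0]=\mathrm{diag}(0,S)$ and $\beta\preceq S\preceq\norm{B}_2$.

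\begin{lemma}[Step identity]\label{lem:identity}
If $Q_X\leadsto Q_Y$, then
\begin{equation}\label{eqn:identity}
U_Y^*HV_Y=M(X,Y)\,(X-Y).
\end{equation}
If $H=\mathrm{diag}(H_1,H_2)$ in the chosen basis, with $H_1$ of size $n\times n$, the left side equals $H_2Y-YH_1$.
\end{lemma}

\begin{proof}
The space $\mathrm{span}\,V_Y$ is invariant under $H+G[Q_X]$. By~\eqref{eqn:error}, this means that $U_Y^*\big(H+U_XS(X)U_X^*\big)V_Y=0$. Now substitute $U_Y^*U_X=I+YX^*$ and $U_X^*V_Y=Y-X$. The last assertion is block multiplication.
\end{proof}

\section{Local convergence analysis}\label{sec:local}

Assume $\lambda_g>0$ and use the graph chart of the basis $v_1,\ldots,v_N$, so that $P=Q_0$ and $H$ is diagonal. For $(X,Y)$ near $(0,0)$, the $j$-th column of~\eqref{eqn:identity} reads
\begin{equation}\label{eqn:columns}
y_j=T_j(X,Y)\,x_j,\qquad T_j:=(M+H_2-\lambda_j)^{-1}M,\qquad j=1,\ldots,n.
\end{equation}
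Here $T_j$ is defined and smooth near $(0,0)$ because $S+H_2-\lambda_j\succ0$. Measure both vectors and matrices by $|X|:=\norm{S^{1/2}X}_F$. The corresponding operator norm of $T_j(0,0)$ is
\[
\gamma_j:=\Big\|\big(I+S^{-1/2}(H_2-\lambda_j)S^{-1/2}\big)^{-1}\Big\|_2
\le\frac{\norm{B}_2}{\norm{B}_2+\lambda_{n+1}-\lambda_j},
\]
where we used $H_2\succeq\lambda_{n+1}$ and $S\preceq\norm{B}_2$. Note that $0<\gamma_1\le\cdots\le\gamma_n<1$.

\subsection{Asymptotic convergence rate}

\proofof{Theorem~\ref{thm:local}}
The projector $P$ is the only minimizer of $\Tr(HQ)$ on the compact set $\mc{D}$. Hence the neighborhoods $\mc{U}=\{Q:\Tr(HQ)<\Tr(HP)+\delta\}$ shrink to $P$ as $\delta\downarrow0$. By Lemma~\ref{lem:descent}, no orbit leaves $\mc{U}$. For small $\delta$, an orbit starting in $\mc{U}$ thus has coordinates $X^{(k)}$, and~\eqref{eqn:columns} gives
\[
|x_j^{(k+1)}|\le\gamma_j(1+\epsilon_k)\,|x_j^{(k)}|,\qquad
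\epsilon_k:=c\,\big(|X^{(k)}|+|X^{(k+1)}|\big),
\]
with $c$ independent of $\delta$ and of the orbit. Choose $\delta$ so small that always $\gamma_n(1+\epsilon_k)\le(1+\gamma_n)/2$. Then $|X^{(k)}|$ decays geometrically, so $\prod_k(1+\epsilon_k)$ is bounded by a constant $C_0$ independent of the orbit. Therefore
\begin{equation}\label{eqn:rate}
|x_j^{(k)}|\le C_0\,\gamma_j^k\,|x_j^{(0)}|,\qquad j=1,\ldots,n.
\end{equation}
Near $X=0$ the quantities $|X|$ and $\norm{Q_X-P}_2$ are comparable, which gives the estimate with $\gamma=\gamma_n$. Finally, \eqref{eqn:compression} uses $B$ only through the $n$ columns of $BV$. $\square$

\subsection{Convergence of sub-projectors}

We combine~\eqref{eqn:rate} with a residual bound of Davis--Kahan type~\cite{DavisKahan}.

\proofof{Theorem~\ref{thm:sub}}
Suppose first that $P^{(0)}\in\mc{U}$. Put $K=H+G[P^{(k)}]$ and $\Pi=P_m^{(k+1)}$. The projector $\Pi$ commutes with $K$. Since $K\succeq H$, the min-max principle gives $K\succeq\lambda_{m+1}$ on $\ker\Pi$. Hence for $j\le m$,
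\[
(\lambda_{m+1}-\lambda_m)\norm{(I-\Pi)v_j}_2\le\norm{(K-\lambda_j)v_j}_2
=\norm{G[P^{(k)}]v_j}_2\le\norm{B}_2\norm{x_j^{(k)}}_2 .
\]
The last inequality holds because $G[P^{(k)}]$ annihilates the $j$-th column of $V_{X^{(k)}}$, which is at distance $\norm{x_j^{(k)}}_2$ from $v_j$. As $\norm{P_m-\Pi}_F^2=2\sum_{j\le m}\norm{(I-\Pi)v_j}_2^2$, the claim follows from~\eqref{eqn:rate}.

If the orbit first enters $\mc{U}$ at time $k_0>0$, apply this bound from time $k_0$ on and enlarge $C$. This is possible because $\norm{P-P^{(0)}}_2$ is bounded below outside $\mc{U}$. $\square$

\section{Global convergence analysis}\label{sec:global}

Fixed points other than $P$ do occur~\cite[Section~6]{LinLindsey}, so some initial guesses must be excluded. We first state two assumptions and show that they hold generically. The first implies that every orbit converges, and that a wrong limit attracts only a null set locally. The second lets us pull null sets back along the iteration.

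In this section $\FF^{(N-n)\times n}$ is a real vector space, with inner product $\ip{X}{Y}=\operatorname{Re}\Tr(X^*Y)$ and Frobenius norm $\norm{\cdot}$. Derivatives and their determinants are taken over $\mathbb{R}$.

\subsection{Genericity assumptions}\label{subsec:generic}

In the graph chart of the standard basis, let $J(X,Y)$ be the Jacobian determinant of the map $X\mapsto M(X,Y)(X-Y)$, with $Y$ held fixed. Call a pair in $\mc{D}\times\mc{D}$ \emph{regular} if it has the form $(Q_X,Q_Y)$ with $J(X,Y)\ne0$. Regularity of $(Q,R)$ is an open condition on $(B,Q,R)$, and it does not involve $A$.

\begin{assumption}\label{ass:simple}
The eigenvalues of $H$ are simple.
\end{assumption}

\begin{assumption}\label{ass:regular}
For almost every $Q\in\mc{D}$, every step $Q\leadsto R$ is regular.
\end{assumption}

\begin{lemma}\label{lem:generic}
Both assumptions hold for each $B\prec0$ and almost every $A$, and also for almost every pair $(A,B)$ with $B\prec0$.
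\end{lemma}

\begin{proof}
The zero set of a nonzero real polynomial is null. Applied to the discriminant of the characteristic polynomial, this settles Genericity Assumption~\ref{ass:simple}.

Fix $B$ and $Q=Q_X$. Then $J(X,Y)$ is a polynomial in the real coordinates of $Y$. It is nonzero at $Y=X$, since there the factor $X-Y$ vanishes and the derivative is the invertible map $Z\mapsto(I+XX^*)S(X)Z$. Hence $(Q,R)$ is regular for almost every $R\in\mc{D}$.

Draw $K\in\mathbf{H}_N$ with density proportional to $e^{-\Tr K^2}$. Almost surely $K$ has simple eigenvalues, and so determines a projector $R$ onto its $n$ lowest eigenvectors. The law of $K$, and hence that of $R$, is invariant under unitary (for $\FF=\mathbb{R}$, orthogonal) conjugation. So $R$ is distributed according to the invariant measure on $\mc{D}$, and $(Q,R)$ is almost surely regular. The matrix $A=K-\wt{B}[Q]$ has an everywhere positive density. Thus, for this $B$ and $Q$ and for Lebesgue almost every $A$, there is just one step from $Q$ and it is regular.

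It remains to exchange the quantifiers. The triples $(A,B,Q)$ that admit an irregular step from $Q$ form a closed subset of $\{B\prec0\}$, being the projection of a closed set along the compact factor $\mc{D}$. Let $\sigma(A,B)$ be the measure of the set of such $Q$. By the Fubini--Tonelli theorem, $\sigma$ is a Borel function, and the preceding paragraph gives $\int\sigma(A,B)\,\mathrm{d}A=0$ for every $B\prec0$. Hence $\sigma=0$ almost everywhere in both of the stated senses.
\end{proof}

\subsection{Global convergence to a fixed point}

\begin{lemma}\label{lem:limit}
Under Genericity Assumption~\ref{ass:simple}, the range of each fixed point is spanned by $n$ of the vectors $v_1,\ldots,v_N$. In particular there are finitely many fixed points. Every orbit converges to one of them.
\end{lemma}

\begin{proof}
If $Q\leadsto Q$, then $\mathrm{Im}(Q)$ is invariant under $H+G[Q]$. Since $G[Q]Q=0$, it is invariant under $H$, which proves the first claim.

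Along an orbit, Lemma~\ref{lem:descent} gives $\sum_k\norm{P^{(k+1)}-P^{(k)}}_F^2<\infty$. So if a subsequence $P^{(k_i)}$ tends to $Q$, then $P^{(k_i+1)}$ tends to $Q$ too, and $Q\leadsto Q$ by closedness. By compactness, the orbit approaches the finite set of fixed points. Its increments tend to zero, so it converges to a single one.
\end{proof}

\subsection{Orbits near a wrong fixed point}

\begin{lemma}\label{lem:wrong}
Under Genericity Assumption~\ref{ass:simple}, for each fixed point $P_f\ne P$ there is a null set $\mc{W}(P_f)\subset\mc{D}$ that is visited by every orbit converging to $P_f$.
\end{lemma}

\begin{proof}
Reorder the eigenbasis of $H$ so that $P_f=Q_0$ in its graph chart. Write $H=\mathrm{diag}(H_1,H_2)=\mathrm{diag}(\mu_1,\ldots,\mu_N)$. The self-adjoint operator $LY:=H_2Y-YH_1$ multiplies the $(a,j)$ entry of $Y$ by $\mu_{n+a}-\mu_j$. It is invertible because the $\mu_i$ are distinct, and it has a negative eigenvalue because $P_f\ne P$. Since $P_f\leadsto P_f$, the numbers $\mu_1,\ldots,\mu_n$ are the $n$ lowest eigenvalues of $H+G[P_f]=\mathrm{diag}(H_1,H_2+S)$. Hence, for every $Z$ with columns $z_j$,
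\begin{equation}\label{eqn:positive}
\ip{Z}{LZ+SZ}=\sum_{j=1}^n z_j^*(H_2+S-\mu_j)z_j\ge0 .
\end{equation}

By Lemma~\ref{lem:identity}, a step $Q_X\leadsto Q_Y$ satisfies
\begin{equation}\label{eqn:remainder}
LY-S(X-Y)=\rho(X,Y):=\big(M(X,Y)-S\big)(X-Y).
\end{equation}
Give pairs $(X,Y)$ the norm $\norm{X-Y}+\norm{LY-S(X-Y)}$; this is a norm because $L$ is invertible. The smooth map $\rho$ has zero derivative at $(0,0)$. So there is a ball $\mc{B}$ about $0$ such that, with respect to this norm, $\rho$ is Lipschitz on $\mc{B}\times\mc{B}$ with constant $\beta/(\beta+2)$.

Let $W$ be the set of initial coordinates of orbits that stay in $\mc{B}$ and converge to $0$. Take two such orbits, let $E_k$ be the difference of their coordinates at time $k$, and put
\[
Z=E_k-E_{k+1},\qquad r=LE_{k+1}-SZ.
\]
Subtracting the two instances of~\eqref{eqn:remainder} gives $\norm{r}\le\frac{\beta}{\beta+2}(\norm{Z}+\norm{r})$, that is, $2\norm{r}\le\beta\norm{Z}$. By~\eqref{eqn:positive} and $S\succeq\beta$,
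\begin{align*}
\ip{E_k}{LE_k}-\ip{E_{k+1}}{LE_{k+1}}
&=\ip{Z}{LZ}+2\ip{Z}{LE_{k+1}}\\
&=\ip{Z}{LZ+SZ}+\ip{Z}{SZ}+2\ip{Z}{r}\ \ge\ 0 .
\end{align*}
Since $E_k\to0$, it follows that $\ip{E_0}{LE_0}\ge0$.

Thus $\ip{X-X'}{L(X-X')}\ge0$ for all $X,X'$ in $W$, and by continuity for all $X,X'$ in the closure $\overline{W}$. Fix an eigenvector of $L$ with negative eigenvalue. Every real line parallel to it meets $\overline{W}$ at most once, so $\overline{W}$ is null by Fubini's theorem. An orbit converging to $P_f$ has a tail in $\mc{B}$, so we may take $\mc{W}(P_f)=\{Q_X:X\in W\}$.
\end{proof}

\subsection{Global convergence}

For $\mc{N}\subset\mc{D}$, let $\mathfrak{F}^{-1}(\mc{N})$ be the set of all $Q$ such that $Q\leadsto R$ for some $R\in\mc{N}$.

\begin{lemma}[Preimages of null sets]\label{lem:preimage}
Under Genericity Assumption~\ref{ass:regular}, if $\mc{N}$ is null then so is $\mathfrak{F}^{-1}(\mc{N})$.
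\end{lemma}

\begin{proof}
By the assumption, it suffices to consider regular steps. Use the chart of Section~\ref{subsec:generic}. A regular step solves~\eqref{eqn:identity}. The left side of that equation does not depend on $X$, and the right side has an invertible derivative in $X$. By the implicit function theorem, each regular step has a neighborhood in which the solutions of~\eqref{eqn:identity} form the graph $X=g(Y)$ of a smooth map. Countably many of these neighborhoods, with maps $g_1,g_2,\ldots$, cover all regular steps. A regular step ending in $\mc{N}$ therefore starts, in coordinates, in $\bigcup_i g_i(\mc{N}\cap\operatorname{dom}g_i)$. This set is null, because smooth maps between spaces of equal dimension send null sets to null sets.
\end{proof}

\proofof{Theorem~\ref{thm:global}}
By Lemma~\ref{lem:generic} we may impose both genericity assumptions. Let $\mc{N}_0$ be the union of the null sets $\mc{W}(P_f)$ over the finitely many fixed points $P_f\ne P$, and let $\mc{N}_{k+1}=\mathfrak{F}^{-1}(\mc{N}_k)$. By Lemma~\ref{lem:preimage}, $\bigcup_k\mc{N}_k$ is null. An orbit that does not converge to $P$ converges to some fixed point $P_f\ne P$, by Lemma~\ref{lem:limit}. By Lemma~\ref{lem:wrong} it has $P^{(k)}\in\mc{N}_0$ for some $k$, and hence $P^{(0)}\in\mc{N}_k$. $\square$

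\end{document}
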